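# Exceptional regularity without $d$-regularity: a sharp count of complementary solutions

Claude

*Autonomous unpublished manuscript*

**Abstract**

If a matrix is $d$-regular, its linear complementarity problem has exactly one solution at the right-hand side $d>0$. We determine how far an exceptionally regular matrix can be from having this property for any $d$. For every sufficiently large $n$, we construct an exceptionally regular $n\times n$ matrix whose problem has at least $2^n(1-513\ln n/n)$ solutions for every $d>0$. We also prove that every exceptionally regular matrix of sufficiently large order $n$ has at most $2^n(1-\ln n/(20n))$ solutions for some $d>0$. For linear maps, this gives a quantitative answer to a question of Zhao. The construction extends to positively homogeneous maps of any degree $\alpha>0$.

*Keywords:* Complementarity problem; Exceptional regularity; $d$-regularity; Complementary cone; Harris inequality

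## 1. Introduction

Given $f:R^n_+\to R^n$, the complementarity problem NCP$(f)$ asks for a vector $z$ with

$$z\ge0,\qquad f(z)\ge0,\qquad z^{T}f(z)=0 .$$

When $f(z)=Az+q$ we write LCP$(A,q)$. Let $G(z)=f(z)-f(0)$ be continuous and positively homogeneous of degree $\alpha>0$. Two conditions on $G$ are known to make NCP$(f)$ solvable.

- $G$ is *$d$-regular*, for a vector $d>0$, if $0$ is the only solution of NCP$(G+td)$ for every $t\ge0$ (Karamardian [6]).
- $G$ is *exceptionally regular* if $0$ is the only solution of NCP$(G+\pi I)$ for every $\pi\ge0$ (Zhao and Isac [12]).

Zhao [11, Theorem 3.1] showed that the second condition excludes exceptional families in the sense of [4], even under generalized positive homogeneity. He closed his paper by asking how the two conditions are related.

The closest earlier work is that of Wang, Huang and Bai [10]. They proved that for $d=(1,\dots,1)^T$ the conditions agree on semi-positive tensors, and they separated them in both directions by quadratic maps on $R^2$. Their separation concerns this one vector $d$: their exceptionally regular example is $d$-regular for $d=(1,2)^T$. Matrices whose problems have many solutions have been studied through degree theory, see Morris [7] and the discussion of superfluous matrices in [9]. Those studies do not impose exceptional regularity.

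The purpose of this paper is to measure the largest possible separation for matrices, with $d$ free to vary. Let $\nu(A)$ be the least number of solutions of LCP$(A,d)$ over all $d>0$, and put

$$g(n)=\max\{\nu(A): A\in R^{n\times n}\text{ is exceptionally regular}\}.$$

An exceptionally regular matrix is $d$-regular for some $d$ exactly when $\nu(A)=1$. At the other extreme, $\nu(A)\le2^n$ for every matrix. We prove that, for all sufficiently large $n$,

$$2^n\Big(1-513\,\frac{\ln n}{n}\Big)\ \le\ g(n)\ \le\ 2^n\Big(1-\frac{1}{20}\,\frac{\ln n}{n}\Big). \tag{1}$$

Thus exceptional regularity allows almost all complementary cones to contain $d$, whichever $d>0$ is chosen, and the fraction that it forces to miss some $d$ has exact order $\ln n/n$. The upper bound does not follow from the fact that exceptionally regular matrices have degree one (Remark 3.1).

Two ideas come from the theory of Boolean functions. The covering event in Section 2 is a variant of the tribes function of Ben-Or and Linial [1]. The use of hypercontractivity to gain a logarithmic factor in Section 3 goes back to Kahn, Kalai and Linial [5].

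## 2. A lower bound for $g(n)$

We write $[n]=\{1,\dots,n\}$, and $|x|=\sum_jx_j$ for the sum of the coordinates of a vector. A random subset contains each element independently with probability $1/2$. The construction rests on the following digraph.

**Definition 2.1.** Fix integers $\kappa\ge1$ and $\ell\ge2$. Put $M=\ell2^\kappa$, $w=2\kappa+1$ and $L_s=2^{\lfloor(s-1)/2\rfloor}$ for $s\in[w]$. The vertex set $V$ consists of the pairs $v=(b,s)$ with $b\in Z_M$, $s\in[w]$ and $L_s\mid b$. We call $b$ the *endpoint*, $s$ the *track*, and

$$I(v)=\{b-L_s+1,\dots,b\}\subset Z_M$$

the *arc* of $v$. There are two kinds of edges:

(a) $(b,s)\to(b,s')$ for every $s'<s$;

(b) $(b,s)\to v$ for every $v$ with $b+1\in I(v)$.

The arcs on each track partition $Z_M$. There are no loops. A vertex on track $s$ has $w+s-1$ out-neighbours, exactly one of which lies on track $s$. The number of vertices is

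$$m=\ell(2^{\kappa+2}-3).$$

For $F\subset V$, cycles, paths and sinks refer to the digraph induced on $F$.

**Lemma 2.1.** *Let $F\subset V$.*

(a) *If $F$ contains a directed cycle, then its arcs cover $Z_M$.*

(b) *If $F$ is nonempty and acyclic, and all its vertices are reachable from one of them, then $F$ has exactly one sink.*

**Proof.** An edge of the first kind keeps the endpoint and lowers the track. An edge of the second kind, leading to $v$, moves the endpoint forward through points of $I(v)$. A cycle must use an edge of the second kind, so it travels around $Z_M$. This proves (a).

In (b) a sink exists. Two vertices with the same endpoint are joined by an edge, so two sinks would have endpoints $b\ne b'$. Suppose that $b$ comes first when we move forward from the endpoint of the root, that endpoint included. A path from the root to the sink at $b'$ then passes the point $b+1$. Hence $b+1\in I(v)$ for some $v\in F$, and the vertex at $b$ is not a sink, a contradiction. □

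**Lemma 2.2.** *Let $F$ be a random subset of $V$.*

(a) *$F$ contains a directed cycle with probability at most $\exp(-\ell2^{-\kappa-2})$.*

(b) *For every linear order on $V$, the probability that $F$ is nonempty and its first element is a sink is at most $2\cdot4^{-\kappa}$.*

**Proof.** (a) Define $u_0=1/4$ and $u_{i+1}=(2u_i-u_i^2)/4$. Each arc of length $2^i<2^\kappa$ belongs to two vertices. By induction, $u_i$ is the probability that such an arc is not covered by the vertices of $F$ on tracks $1,\dots,2i+2$. An arc of length $2^\kappa$ belongs to only one vertex, so $F$ fails to cover it with probability $2u_\kappa$. Since $u_i\le2^{-i-2}$,

$$2u_\kappa=2^{-\kappa-1}\prod_{i<\kappa}(1-u_i/2)\ge\tfrac34\,2^{-\kappa-1}\ge2^{-\kappa-2}.$$

These events are independent for the $\ell$ arcs of length $2^\kappa$. Now apply Lemma 2.1(a).

(b) Let $v$ be the $r$th vertex of track $s$ in the given order. Suppose that $v$ is first in $F$ and is a sink. Then $v\in F$, while its $w+s-1$ out-neighbours and the $r-1$ earlier vertices of its track are absent. These two lists have at most one common member, so the probability is at most $2^{2-w-s-r}$. Summing over $r,s\ge1$ gives $2^{2-w}=2\cdot4^{-\kappa}$. □

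We now identify $V$ with $[m]$ and define the matrix.

**Definition 2.2.** Let $k\ge2m$ be odd, and let $n=m+k$. Set

$$\rho=\frac{(61m^2)^{-m}}{80k},\qquad \Lambda=\frac{80^k}{\rho},\qquad \eta=\frac{\rho}{100\Lambda},\qquad \varepsilon=\frac\eta2 .$$

Let $\delta_j=1+j/(10m^2)$ for $j\in[m]$, so that $1<\delta_j<2$. Let $\beta_1=\Lambda$ and $\beta_c=1/20$ for $2\le c\le k$. For $x\in R^m$ and $y\in R^k$, define the linear forms

$$\varphi(y)=|y|+\Lambda y_k,\qquad h_c(x)=\begin{cases}\rho(6|x|-7x_c),&1\le c\le m,\\ \rho|x|,&c=m+1,\\ \eta|x|,&m+2\le c\le k.\end{cases}$$

The matrix $A$ acts on $z=(x,y)$ by

$$(Az)_j=-\delta_jx_j+3\sum_{i\to j}x_i+\varphi(y),\qquad j\in[m],$$

$$(Az)_{m+c}=-3y_c+\beta_cy_{c-1}-\varepsilon y_{c+1}+h_c(x),\qquad c\in[k],$$

where the indices of $y$ are read modulo $k$.

**Remark 2.1.** The form $h_j$, $j\le m$, is negative on $x\ge0$ only when most of the mass of $x$ lies at vertex $j$. This will happen for a vector that violates exceptional regularity, but not for most candidate solutions of LCP$(A,d)$. To offset a negative $h_j$, all of $y_{m+1},\dots,y_k$ must be positive, and then the feedback $\Lambda y_k$ is too large.

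**Lemma 2.3.** *Let $x\ge0$, $|x|=1$, $\pi\ge0$ and $0\le\theta\le(61m^2)^{-m}/10$. Suppose that*

$$(\delta_j-\pi)x_j=3\sum_{i\to j}x_i+\theta\qquad\text{whenever }x_j>0. \tag{2}$$

*Then $x_j\ge14/15$ for some $j$.*

**Proof.** Let $U$ be the support of $x$. Along an edge $i\to j$ of $U$ we have $2x_j\ge3x_i$, so $U$ is acyclic. At most one $i_0\in U$ satisfies $|\delta_{i_0}-\pi|<1/(20m^2)$. Let $U_0$ be the set of vertices reachable from $i_0$ in $U$, with $U_0=\emptyset$ if there is no such $i_0$.

No edge leads from $U_0$ to $U\setminus U_0$. List $U\setminus U_0$ in topological order, and let $t_r$ be $\theta$ plus three times the sum of the first $r$ of these coordinates. By (2), the next coordinate is at most $20m^2t_r$, so $t_{r+1}\le61m^2t_r$. The mass of $x$ on $U\setminus U_0$ is therefore at most $\theta(61m^2)^m/3\le1/30$.

In particular $U_0\neq\emptyset$, and it has a unique sink by Lemma 2.1(b). Any other $i\in U_0$ has an out-neighbour $j\in U_0$. Since $\delta_j-\pi\le1/(10m)$, (2) gives $x_i\le1/(30m)$. The sink thus carries mass at least $1-2/30$. □

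**Theorem 2.1.** *The matrix $A$ of Definition 2.2 is exceptionally regular.*

**Proof.** Suppose that $z=(x,y)\neq0$ solves LCP$(A+\pi I,0)$ with $\pi\ge0$. Then (2) holds with $\theta=\varphi(y)$, and for all $c$,

$$(3-\pi)y_c\le\beta_cy_{c-1}-\varepsilon y_{c+1}+h_c(x),\quad\text{with equality if }y_c>0. \tag{3}$$

*Case 1: $x=0$.* Assume first that some coordinate of $y$ vanishes. Consider a maximal cyclic run of positive coordinates. If it has length at least two, (3) gives $\pi>3$ at its first index and $\pi<3$ at its last. So no two consecutive coordinates are positive. Hence $y_{c+1}>0$ implies $y_c=0$, and then $y_{c-1}>0$ by (3). As $k$ is odd, all coordinates are positive, a contradiction.

Now assume $y>0$. Then $\beta_cy_{c-1}\le3y_c+\varepsilon y_{c+1}$ for all $c$. Put $\lambda=(\prod_c\beta_c)^{1/k}\ge4$, and choose $\omega>0$ with $\omega_c\beta_c=\lambda\omega_{c-1}$ for all $c$ modulo $k$. Multiplying by $\omega_c$ and summing, we obtain

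$$\lambda\,\omega^Ty\le(3+\varepsilon\Lambda/\lambda)\,\omega^Ty .$$

This is impossible because $\varepsilon\Lambda\le1$.

*Case 2: $x\ne0$.* Scale $z$ so that $|x|=1$. Applying (2) at one positive coordinate gives $\pi<2$ and $\varphi(y)\le2$. Thus $1\le3-\pi\le3$, $\Lambda y_k\le2$, and $y_c\le2$ for all $c$.

Suppose that $y_{m+1},\dots,y_k$ are all positive. By (3),

$$3y_{m+1}\ge\rho-2\varepsilon\ge\rho/2,\qquad 3y_c\ge y_{c-1}/20+\eta-2\varepsilon=y_{c-1}/20\quad(c\ge m+2).$$

Then $y_k\ge\rho\,60^{-k}$, so $\Lambda y_k\ge(4/3)^k>2$, a contradiction.

Hence $y_{c_0}=0$ for some $c_0>m$. For $c>c_0$, (3) gives $y_c\le y_{c-1}/20+\eta$. So $y_k\le2\eta$ and $\beta_1y_k\le\rho/50$. For every $c$, (3) also gives $y_c\le\beta_cy_{c-1}+6\rho$. By induction from $c=1$,

$$\beta_cy_{c-1}\le\rho/2,\qquad y_c\le7\rho\qquad(c\in[k]).$$

Therefore $\varphi(y)\le8k\rho=(61m^2)^{-m}/10$. Lemma 2.3 yields $j\le m$ with $x_j\ge14/15$, and so $h_j(x)<-\rho/2$. The right side of (3) is then negative for $c=j$, while the left side is nonnegative. This contradiction completes the proof. □

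We turn to the solutions of LCP$(A,d)$.

**Lemma 2.4.** *Let $d>0$, and order $V$ by decreasing $d_j$, breaking ties arbitrarily. Let $F\subset V$ be a nonempty acyclic set whose first element is not a sink. Let $T\subset[k]$ omit some index $c_0>m$. Then LCP$(A,d)$ has a solution $z$ with support $S=F\cup\{m+c:c\in T\}$. Moreover, $Az+d$ is positive outside $S$, and $A_{SS}$ is nonsingular.*

**Proof.** Consider the system

$$\delta_jx_j=p_j+3\sum_{i\to j}x_i\quad(j\in F),\qquad x_j=0\quad(j\notin F).$$

It is triangular because $F$ is acyclic. Let $x^0$ and $x^1$ be its solutions for $p_j=d_j$ and $p_j=1$, respectively. Both are positive on $F$.

Let $x$ be either vector, and let $j^*$ be the first element of $F$. For $j\in F\setminus\{j^*\}$ we have $p_j\le p_{j^*}\le2x_{j^*}$, and hence $x_j\le5(|x|-x_j)$. The same bound holds for $j^*$, since it has an out-neighbour $j'\in F$ and $x_{j'}\ge x_{j^*}$. Thus $x_j\le\frac56|x|$ for all $j$. As $\rho/6\ge\eta$, it follows that

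$$h_c(x^0)>0,\qquad h_c(x^1)\ge\eta|x^1|\qquad(c\in[k]). \tag{4}$$

We have $|x^1|\ge1$, since $F$ has at least two elements and each carries at least $1/2$. Also $|x^1|\le4^m/3$, since in topological order each new coordinate multiplies $1+3(\text{partial sum})$ by at most $4$.

Define a $k\times k$ matrix $N$ by

$$(Ny)_c=\beta_cy_{c-1}-\varepsilon y_{c+1}+h_c(x^1)\varphi(y).$$

All coefficients of $\varphi$ are at least $1$, and $h_c(x^1)>\varepsilon$ by (4). So $N\ge0$.

Let $v$ vanish outside $T$. For $c\in T$, put $v_c=1$ if $c<c_0$ and $v_c=1/\Lambda$ if $c>c_0$. Then $\Lambda v_k\le1$, $\varphi(v)\le2k$, and $\beta_cv_{c-1}\le v_c$ for $c\in T$. Furthermore,

$$h_c(x^1)\varphi(v)\le\begin{cases}4k\rho\,4^m\le1,&c<c_0,\\ k\eta\,4^m\le1/\Lambda,&c>c_0.\end{cases}$$

Hence $(Nv)_c\le2v_c$ on $T$, and $N_{TT}$ has spectral radius at most $2$.

Put $\bar d_c=d_{m+c}+h_c(x^0)>0$, and define

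$$y_T=(3I-N_{TT})^{-1}\bar d_T>0,\qquad y_c=0\ \ (c\notin T),\qquad x=x^0+\varphi(y)x^1 .$$

For $z=(x,y)$, the component $(Az+d)_j$ is zero if $j\in F$ and is at least $d_j$ if $j\in V\setminus F$. The component

$$(Az+d)_{m+c}=-3y_c+(Ny)_c+\bar d_c$$

is zero if $c\in T$ and positive otherwise. Finally, $A_{FF}$ is nonsingular, and its Schur complement in $A_{SS}$ is the nonsingular matrix $N_{TT}-3I$. □

**Theorem 2.2.** *For every sufficiently large $n$, there is an exceptionally regular rational $n\times n$ matrix $A$ such that LCP$(A,d)$ has at least $2^n(1-513\ln n/n)$ solutions, with distinct supports, for every $d>0$.*

**Proof.** Let $\kappa$ be the largest integer with $4^\kappa\le n/(64\ln n)$. Since $2^\kappa=O(\sqrt n)$, we can choose $\ell$ of parity opposite to $n$ such that $m=\ell(2^{\kappa+2}-3)$ lies in $[n/4,n/3]$. Then $k=n-m$ is odd and $k\ge2m$. The matrix of Definition 2.2 is exceptionally regular by Theorem 2.1.

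Fix $d>0$. By Lemma 2.2, the fraction of the $2^n$ pairs $(F,T)$ that fail the hypotheses of Lemma 2.4 is at most

$$2^{-m}+\exp(-\ell2^{-\kappa-2})+2\cdot4^{-\kappa}+2^{-(k-m)} .$$

Here $\ell2^{-\kappa-2}\ge m4^{-\kappa}/16\ge\ln n$ and $4^{-\kappa}<256\ln n/n$. The sum is therefore at most $512\ln n/n+1/n+2^{1-n/4}$, which is below $513\ln n/n$ for large $n$. □

The first corollary compares the homotopies behind the two existence theorems.

**Corollary 2.1.** *Let $A$ be as in Theorem 2.2, and let $q\in R^n$. The map $Az+q$ has no exceptional family. Nevertheless, for every $d>0$, the set of pairs $(z,t)$ such that $t\geq 0$ and $z$ solves LCP$(A,q+td)$ contains at least $2^n(1-513\ln n/n)$ disjoint unbounded rays.*

**Proof.** The first assertion follows from Theorem 2.1 and [11, Theorem 3.1]. For each support $S$ in Lemma 2.4, set $z_S(t)=-A_{SS}^{-1}(q+td)_S$ and $z_i(t)=0$ for $i\notin S$. Then $z(t)/t$ tends to the solution found in that lemma. By the strict inequalities there, $z(t)$ solves LCP$(A,q+td)$ and has support $S$ for all large $t$. □

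**Corollary 2.2.** *For every $\alpha>0$ and every sufficiently large $n$, there is a continuous exceptionally regular map $G:R^n_+\to R^n$, positively homogeneous of degree $\alpha$, such that NCP$(G+d)$ has at least $2^n(1-513\ln n/n)$ solutions for every $d>0$. If $\alpha$ is an integer, $G$ can be taken polynomial.*

**Proof.** Take $G(z)=|z|^{\alpha-1}Az$ with $G(0)=0$. On each ray, $G$ is a positive multiple of $A$, so it is exceptionally regular. The bijection $z\mapsto|z|^{\alpha-1}z$ of $R^n_+$ carries the solutions of NCP$(G+d)$ onto those of LCP$(A,d)$. □

**Remark 2.2.** The bare failure of both implications is already visible in

$$A_1=\begin{pmatrix}-1&-1&3\\3&-1&-1\\-1&3&-1\end{pmatrix},\qquad A_2=\begin{pmatrix}-3&2\\-2&1\end{pmatrix}.$$

The matrix $A_1$ is exceptionally regular. Proper supports are excluded as in Case 1 of Theorem 2.1, and full support is excluded because the column sums are positive. It is $d$-regular for no $d$, because $d_ce_c$ solves LCP$(A_1,d)$ when $d_c$ is a least coordinate of $d$. Checking the three nonempty supports shows that $A_2$ is $d$-regular for $d=(2,1)^T$. It is not exceptionally regular, since $(A_2+I)(1,1)^T=0$.

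## 3. Exceptional regularity and the upper bound

In this section $A$ is an arbitrary $n\times n$ matrix, $e_i$ is the $i$th unit vector, and $a_i=-Ae_i$. We use the complementary cones (see [2])

$$C_S=\operatorname{cone}\big(\{a_i:i\in S\}\cup\{e_i:i\notin S\}\big),\qquad S\subset[n].$$

Call $d$ *generic* if it lies in no subspace spanned by $n-1$ of the vectors $a_i,e_i$. Generic vectors are dense. If a generic $d$ lies in $C_S$, then the generators of $C_S$ form a basis in which $d$ has positive coordinates. Hence the solutions of LCP$(A,d)$ correspond bijectively to the sets $S$ with $d\in C_S$. In particular $\nu(A)\le2^n$.

**Definition 3.1.** For $S\subset[n]$, let $B(S)=\{i\in[n]:e_i\notin C_{S\cup\{i\}}\}$.

Note that $i\notin B(S)$ implies $e_i\in C_S$. This holds by definition if $i\in S$, and otherwise $e_i$ is a generator of $C_S$.

**Lemma 3.1.** *If $A$ is exceptionally regular and $S\ne\emptyset$, then $C_S$ does not contain all of $e_1,\dots,e_n$.*

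**Proof.** Otherwise there are nonnegative matrices $X$ and $Y$ with

$$-A_{SS}X=I,\qquad A_{S^cS}X=Y .$$

The matrix $X$ is nonsingular. By the Perron–Frobenius theorem, $Xv=\mu v$ for some $\mu>0$ and some nonzero $v\ge0$. Then $A_{SS}v=-v/\mu$ and $A_{S^cS}v\ge0$. Extended by zero, $v$ solves LCP$(A+\mu^{-1}I,0)$, a contradiction. □

**Lemma 3.2.** *Let $T\subset S$, and suppose that $C_T\cap C_S$ contains a generic vector $d$. If $S\setminus T$ is disjoint from $B(T)$, then $C_T\subset C_S$.*

**Proof.** Put $J=S\setminus T$, which we may assume nonempty. Let $b_1,\dots,b_n$ be the generators of $C_T$. They form a basis, and $b_i=e_i$ for $i\in J$. For each $i\in J$ we have $e_i\in C_{T\cup\{i\}}$, that is,

$$e_i=\alpha_ia_i+\sum_{j\ne i}\gamma_{ji}b_j,\qquad \alpha_i,\gamma_{ji}\ge0. \tag{5}$$

Linear independence forces $\alpha_i>0$. Set $\gamma_{ii}=0$ and $\Gamma=(\gamma_{ji})_{j,i\in J}$.

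Since $d\in C_S$, we can write

$$d=\sum_{i\in J}t_i\alpha_ia_i+\sum_{j\notin J}s_jb_j,\qquad t,s\ge0 .$$

By (5), the coordinates of $d$ with indices in $J$, in the basis $(b_j)$, form the vector $(I-\Gamma)t$. They are positive, so $t>\Gamma t\ge0$. Hence $\Gamma$ has spectral radius less than one, and $(I-\Gamma)^{-1}\ge0$.

Again by (5), the vectors $e_i-\sum_{j\in J}\gamma_{ji}e_j$, $i\in J$, lie in $C_S$. Taking nonnegative combinations with the columns of $(I-\Gamma)^{-1}$, we find that $e_i\in C_S$ for all $i\in J$. The other generators of $C_T$ are generators of $C_S$. □

We need two standard facts about random subsets of a finite set.

- *Harris's inequality* [3]. If the families $\mathcal U$ and $\mathcal U'$ are closed under taking supersets, then $P(\mathcal U\cap\mathcal U')\ge P(\mathcal U)P(\mathcal U')$.
- *Small-set expansion* [8, Section 9.5], at correlation $1/2$. Let $T$ be a random subset, and obtain $T'$ by resampling each coordinate independently with probability $1/2$. Then $P(T\in\mathcal E,\ T'\in\mathcal E)\le P(\mathcal E)^{4/3}$ for every family $\mathcal E$.

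**Theorem 3.1.** *Let $A\in R^{n\times n}$ be exceptionally regular, and write $\nu(A)=(1-p)2^n$. Then*

$$2^{-8np}\le3(p+2^{-n})+n(2p)^{4/3}. \tag{6}$$

*Consequently $p\ge\ln n/(20n)$ for all $n$ larger than an absolute constant.*

**Proof.** Fix $i$, and take generic positive vectors tending to $e_i$. Along a subsequence, they all lie in the same family of at least $(1-p)2^n$ cones. These cones are closed, so they contain $e_i$. For a random subset $T$, it follows that

$$P(i\in B(T))=2P(e_i\notin C_T)\le2p,\qquad E\,\#B(T)\le2np. \tag{7}$$

Fix a generic $d>0$. Put $\Omega=\{S\ne\emptyset:d\in C_S\}$ and $p'=p+2^{-n}$, so that $P(\Omega^c)\le p'$.

Let $T,W,Z$ be independent random subsets of $[n]$. Obtain $T'$ from $T$ by resampling the coordinates in $W$. Define

$$\mathcal T=\{S\in\Omega:B(S)\subset Z\setminus W\},\qquad \mathcal T'=\{S\in\Omega:B(S)\subset Z^c\setminus W\}.$$

We estimate $P(T\in\mathcal T,\ T'\in\mathcal T')$ from both sides.

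First condition on $W$, $Z$ and $T\setminus W$. Then $T$ and $T'$ are independent and uniform in the cube $\mathcal Q=\{S:S\setminus W=T\setminus W\}$. Let $\mathcal U$ and $\mathcal U'$ be the upward closures of $\mathcal T\cap\mathcal Q$ and $\mathcal T'\cap\mathcal Q$ in $\mathcal Q$. We claim that

$$\mathcal U\cap\mathcal U'\cap\Omega=\emptyset .$$

Indeed, suppose that $S\in\mathcal Q\cap\Omega$ contains $T_1\in\mathcal T\cap\mathcal Q$ and $T_2\in\mathcal T'\cap\mathcal Q$. The sets $S\setminus T_1$ and $S\setminus T_2$ lie in $W$, which misses $B(T_1)$ and $B(T_2)$. By Lemma 3.2, $C_S$ contains both $C_{T_1}$ and $C_{T_2}$. Since $B(T_1)$ and $B(T_2)$ are disjoint, every $e_i$ lies in one of these two cones. This contradicts Lemma 3.1.

Harris's inequality in $\mathcal Q$ now gives

$$P(\mathcal T\mid\mathcal Q)\,P(\mathcal T'\mid\mathcal Q)\le P(\mathcal U\cap\mathcal U'\mid\mathcal Q)\le P(\Omega^c\mid\mathcal Q).$$

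Averaging over the conditioning, we obtain

$$P(T\in\mathcal T,\ T'\in\mathcal T')\le p'. \tag{8}$$

For the other estimate, put $\psi_W(S)=2^{-\#B(S)}$ if $S\in\Omega$ and $B(S)\cap W=\emptyset$, and put $\psi_W(S)=0$ otherwise. Given $W,T,T'$, the probability over $Z$ of the event in (8) equals $\psi_W(T)\psi_W(T')$ if $B(T)$ and $B(T')$ are disjoint, and is zero if they meet. Since $0\le\psi_W\le1$,

$$p'\ge E[\psi_W(T)\psi_W(T')]-P\big(B(T)\cap B(T')\ne\emptyset\big). \tag{9}$$

By (7) and small-set expansion, the last probability is at most $n(2p)^{4/3}$.

Given $W$ and $T\setminus W$, the sets $T$ and $T'$ are independent and identically distributed. So the Cauchy–Schwarz inequality gives

$$E[\psi_W(T)\psi_W(T')]\ge\big(E\,\psi_W(T)\big)^2 .$$

Averaging over $W$, and then using Jensen's inequality and (7), we get

$$E\,\psi_W(T)=E\big[4^{-\#B(T)}\mathbf 1_{\{T\in\Omega\}}\big]\ge4^{-2np}-p'.$$

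As $E\,\psi_W(T)\geq 0$, its square is at least $2^{-8np}-2p'$. Substituting in (9) proves (6).

If $p\le\ln n/(20n)$, the left side of (6) is at least $n^{-(2/5)\ln2}\ge n^{-0.28}$. The right side is $O(n^{-1/3}(\ln n)^{4/3})$. This is impossible for large $n$. □

Theorems 2.2 and 3.1 together give the main result.

**Corollary 3.1.** *The bounds (1) hold for all sufficiently large $n$. In particular, $2^n-g(n)=\Theta(2^n\ln n/n)$.*

**Remark 3.1.** The homotopy $A+\pi I$ shows that an exceptionally regular matrix has degree one, but Theorem 3.1 needs more than this. Let $n$ be odd, let $\Pi$ be the cyclic shift matrix, and put $A=2\Pi-I$. All principal minors of $A$ are nonzero. For every $d>0$, each proper subset of $[n]$ supports a solution of LCP$(A,d)$, by forward substitution along its runs. The full set does not, because the column sums are positive. The degree is therefore $\sum_{S\ne[n]}(-1)^{\#S}=1$, while $\nu(A)=2^n-1$.

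The constants in (1) have not been optimized, and two questions remain. Does $n(1-2^{-n}g(n))/\ln n$ converge? What is the corresponding extremal count for exceptionally regular polynomial maps of a fixed degree $\alpha\ge2$, where Corollary 2.2 gives only a lower bound?
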